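# A Short Proof of the Gradient Formula for Gromov-Wasserstein Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chowdhury and Needham identified the gradient of the Fréchet functional on the space of networks as twice the difference between the base network and the mean of the data aligned to it. We derive this formula from one expansion of a square, without following optimal couplings along a perturbation. The argument treats any number of networks and all square integrable directions at once. The original statement takes the existence of the gradient for granted, and a two-node example shows that it is false without this proviso. We prove the formula in every case where the gradient exists, and the same expansion tells us exactly which cases these are.

## 1. Introduction

Networks whose nodes carry no common labels cannot be averaged entry by entry. A natural remedy is to choose a seed network, match every data network to it, and then average the matched weight matrices. Chowdhury and Needham [6] carried this out with Gromov-Wasserstein (GW) couplings. Their main result, [6, Proposition 8], interprets the procedure as gradient descent: if finite networks $Y_1,\dots,Y_n$ are aligned to $X$, then the gradient at $X$ of the mean squared distance to the $Y_k$ is

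$$G=2\Big(\omega_X-\frac1n\sum_{k=1}^n\omega_{Y_k}\Big).\tag{1}$$

The aim of this note is to give a simpler proof. The idea is to move $X$ and leave the alignments where they are. This bounds the Fréchet functional from above by a quadratic with linear part $\langle\cdot,G\rangle$. A gradient $g$ must therefore satisfy $\langle f,g\rangle\le\langle f,G\rangle$ in every direction $f$, and the choice $f=g-G$ gives $g=G$.

### 1.1. Previous Work

The GW distance is due to Mémoli [10], its tangent structure to Sturm [12], and its extension to asymmetric networks to Chowdhury and Mémoli [5].

The proof of (1) in [6] is an envelope argument of the kind found in Danskin's theorem [7]. It chooses optimal couplings $\mu_t$ for the perturbed networks, bounds the difference quotient on both sides, and passes to the limit in $\mu_t$. It is written out for one data network and finite directions. It also assumes that the $\mu_t$ can be chosen to converge to the given alignment, which is not always possible. Díaz Martín, Medri and Murphy [8] later used this gradient framework to recover barycentric coordinates.

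Freezing a matching to obtain an upper bound is a familiar device. It underlies Jain's majorize-minimize algorithm for graph means [9] and the description of Karcher means in orbit spaces in [11, Theorem 2.1]. For the GW distance, Beier and Beinert [4] proved that aligning and averaging decreases the loss and fixes barycenters; see also [8, Theorem 3.3].

The closest models for our theorem concern the squared Wasserstein distance. It is always superdifferentiable [2, Proposition 4.3], and it is differentiable exactly when the optimal plan is unique and induced by a map, as shown by Alfonsi and Jourdain [1] following [3, Theorem 10.2.6]. We borrow this point of view, along with the textbook observation that a gradient equals any supergradient.

### 1.2. Contributions

Theorem 3(a) proves (1) whenever the gradient exists. The proof evaluates one fixed coupling per data network. It needs no lower estimate, no compactness, no convergence of couplings and no reduction to special cases.

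Theorem 3(b) settles the existence question, which the convergence assumption in [6] leaves open. The gradient exists if and only if each alignment is unique up to symmetries of the data network. The only additional tools are the Cauchy-Schwarz inequality and Dini's theorem. Example 6 shows that no unconditional version of the statement can hold.

We also include a short proof of the two results of [6] on the exponential map (Proposition 1). The proof of the gradient formula does not use it.

## 2. Preliminaries on networks and Fréchet means

### 2.1. The GW distance

A *network* $X=(X,\omega_X,\mu_X)$ consists of a Polish space, a fully supported Borel probability measure $\mu_X$, and a weight function $\omega_X\in L^2(\mu_X\otimes\mu_X)$. We call the elements of this $L^2$ space *kernels on $X$*, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm. For a kernel $f$, put $X+f:=(X,\omega_X+f,\mu_X)$.

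Let $\mathscr C(\mu_X,\mu_Y)$ be the set of couplings of $\mu_X$ and $\mu_Y$. For a coupling $\pi$, a subscript $\pi$ indicates the inner product or norm of $L^2(\pi\otimes\pi)$. The *distortion* and the *GW distance* are

$$\operatorname{dis}(\pi):=\|\omega_X(x,x')-\omega_Y(y,y')\|_\pi,\qquad d(X,Y):=\inf_{\pi\in\mathscr C(\mu_X,\mu_Y)}\operatorname{dis}(\pi).$$

In [6] the distance is defined with a factor $\frac12$, which is dropped in the computation of the gradient. We omit it throughout. Restoring it divides the Fréchet functional and its gradient by $4$.

### 2.2. Expansions and weak isomorphism

An *expansion* of $X$ is a network $Z$ with a measure-preserving map $p:Z\to X$ such that $\omega_Z(z,z')=\omega_X(p(z),p(z'))$ almost everywhere. Kernels on $X$ pull back isometrically to kernels on $Z$, and we keep the same symbol for the pullback.

Two networks are *weakly isomorphic* if they have a common expansion. As usual, we work in the space $[\mathcal N]$ of weak isomorphism classes $[X]$, on which $d$ is a metric [5, 12].

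### 2.3. Alignment and the Fréchet functional

The *Fréchet functional* of finite networks $Y_1,\dots,Y_n$ is

$$F(Z):=\frac1n\sum_{k=1}^n d(Z,Y_k)^2 .$$

The $Y_k$ are *aligned* to an $m$-node network $X=(X,\omega_X,\mu)$ if they have the same nodes and measure, say $Y_k=(X,\omega_k,\mu)$, and the diagonal coupling is optimal for each $k$:

$$d(X,Y_k)=\|\omega_X-\omega_k\|.\tag{2}$$

This is the hypothesis of [6, Proposition 8]. In this notation, $G=\frac2n\sum_k(\omega_X-\omega_k)$.

## 3. First-order geometry of $[\mathcal N]$

The definitions below are those of [6], phrased in terms of expansions. Proofs are in Appendix A.

### 3.1. Tangent space and exponential map

A *tangent vector* $[f]$ at $[X]$ is represented by a kernel $f$ on some $Z\in[X]$. Two kernels are identified if they agree almost everywhere on some common expansion. The *exponential map* is $\exp_{[X]}[f]:=[Z+f]$.

The next statement contains [6, Proposition 5 and Lemma 6].

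**Proposition 1.** *Let $X$ be finite, and let $\epsilon$ be half the smallest gap between distinct values of $\omega_X$, with $\epsilon=\infty$ if $\omega_X$ is constant. If $Z\in[X]$ and $f$ is a kernel on $Z$ with $|f|<\epsilon$, then $t\mapsto[Z+tf]$ is a geodesic on $[0,1]$. Moreover, $\exp_{[X]}$ is injective on the set of such tangent vectors.*

### 3.2. Gradients

For a kernel $f$ on $Z\in[X]$, the *directional derivative* is

$$D_fF:=\lim_{t\to0^+}\frac{F(Z+tf)-F(X)}{t}.$$

A kernel $g$ on $W\in[X]$ *represents a gradient* of $F$ at $[X]$ if

$$D_fF=\langle f,g\rangle\quad\text{for every kernel $f$ on every expansion of $W$.}\tag{3}$$

This tests every tangent vector, since any kernel on a member of $[X]$ pulls back to a common expansion with $W$. As in [6], the pairing may be computed on any common expansion.

From now on, $Y_1,\dots,Y_n$ are aligned to the finite network $X$. Let $p:Z\to X$ be an expansion, possibly infinite. On $(Z\times X)^2$ define

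$$\delta_k\big((z,y),(z',y')\big):=\omega_k(p(z),p(z'))-\omega_k(y,y').$$

Given a coupling of $Z$ with $Y_k$, this function compares the weight assigned by the alignment with the weight assigned by the coupling.

**Lemma 2.** *For every kernel $f$ on an expansion $Z$ of $X$,*

$$F(Z+f)=F(X)+\langle f,G\rangle+\|f\|^2+\frac2n\sum_{k=1}^nE_k(f),\tag{4}$$

*where*

$$E_k(f):=\inf_{\pi\in\mathscr C(\mu_Z,\mu)}\langle\omega_X+f,\delta_k\rangle_\pi\le0 .$$

The gradient formula uses only the sign of the error terms $E_k$. Their size decides whether the gradient exists.

**Theorem 3.** *Let $Y_1,\dots,Y_n$ be finite networks aligned to $X$.*

**(a)** *If $F$ has a gradient at $[X]$, then this gradient is unique and is represented by the $m\times m$ matrix $G$.*

**(b)** *The following are equivalent.*

1. *$F$ has a gradient at $[X]$.*
2. *The map $f\mapsto D_fF$ is defined and linear on $m\times m$ matrices.*
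3. *For each $k$, every optimal coupling of $X$ with $Y_k$ has zero distortion when viewed as a coupling of $Y_k$ with itself.*
4. *$F(Z+f)=F(X)+\langle f,G\rangle+o(\|f\|)$ as $\|f\|\to0$, uniformly over all expansions $Z$ of $X$ and all kernels $f$ on $Z$.*

Condition 3 holds, in particular, if the diagonal is the only optimal coupling for each $k$. It also holds at every finite Fréchet mean, by the next corollary. The descent and fixed point assertions in the corollary are essentially known [4].

**Corollary 4.** *Whether or not the gradient exists,*

$$F(X-tG)\le F(X)-t(1-t)\|G\|^2\qquad(0\le t\le1).$$

*If $[X]$ is a local minimizer of $F$, then the gradient exists and vanishes, and $\omega_X=\frac1n\sum_k\omega_k$.*

**Remark 5.** The pairing of two general tangent vectors can depend on the common expansion. One may prefer to take its supremum over all common expansions, which gives the inner product associated with Sturm's tangent cone metric [12]. Theorem 3 is unchanged under this convention. It also holds for infinite networks satisfying (2), with kernels on $X$ in place of matrices.

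## 4. Examples

**Example 6 (The existence proviso is needed).** Take $n=1$, two nodes of mass $\frac12$, and

$$\omega_X=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad \omega_1=\begin{pmatrix}-1&0\\0&0\end{pmatrix},\qquad f=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The couplings are

$$\pi_a=\begin{pmatrix}a&\frac12-a\\ \frac12-a&a\end{pmatrix},\qquad 0\le a\le\tfrac12 .$$

Between $X+tf$ and $Y_1$ we have

$$\operatorname{dis}(\pi_a)^2=\frac{2+t^2}{4}+a-2(1-t)a^2 .$$

For $|t|<1$ this is concave in $a$, so its minimum is at an endpoint:

$$F(X+tf)=\frac{2+t^2}{4}+\frac12\min(0,t).$$

At $t=0$ both endpoints are optimal, so $Y_1$ is aligned to $X$. However, $D_fF=0$ and $D_{-f}F=-\frac12$, so there is no gradient.

A different definition of the gradient as a tangent vector would not rescue the unconditional statement. The two optimal couplings give two alignments, for which (1) returns

$$2\begin{pmatrix}1&1\\0&0\end{pmatrix}\qquad\text{and}\qquad2\begin{pmatrix}0&1\\0&1\end{pmatrix}.$$

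As a coupling of $X$ with itself, $\pi_a$ has squared distortion $\frac12-2a^2$, which vanishes only for the diagonal coupling. The two matrices therefore represent different tangent vectors.

**Example 7 (Splitting a node).** In [6, Example 2], a one-node network is split into two nodes of equal mass and aligned with a single edge:

$$\omega_X=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\omega_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Every coupling is optimal because $\omega_X$ is constant. The product coupling of $Y_1$ with itself has squared distortion $\frac12$, so condition 3 fails. Nevertheless, $-G$ is a descent direction by Corollary 4.

## 5. Discussion

The matrix $G$ is the linear part of a quadratic that touches the Fréchet functional from above. This one fact identifies the gradient wherever there is one. It also shows that, with exact optimal couplings, the averaging step of [6] does not increase the loss even where no gradient exists. The argument gives no guarantee that the iteration reaches a global minimizer, and no bound on the sizes of its iterates.

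## Appendix A. Proofs

### A.1. The gradient formula

**Proof of Lemma 2.** Put $w=\omega_X+f$ and let $\pi\in\mathscr C(\mu_Z,\mu)$. On $(Z\times X)^2$, write $\omega_k$ for $\omega_k(p(z),p(z'))$ and $\omega_k'$ for $\omega_k(y,y')$, so that $\delta_k=\omega_k-\omega_k'$. Both $p(z)$ and $y$ have law $\mu$ under $\pi$, so $\|\omega_k\|_\pi=\|\omega_k'\|_\pi$. Hence

$$\|w-\omega_k'\|_\pi^2=\|w-\omega_k\|^2+2\langle w,\delta_k\rangle_\pi.\tag{5}$$

The left side is the squared distortion of $\pi$ between $Z+f$ and $Y_k$. Taking the infimum over $\pi$ and using (2) gives

$$d(Z+f,Y_k)^2=d(X,Y_k)^2+2\langle f,\omega_X-\omega_k\rangle+\|f\|^2+2E_k(f).$$

Averaging over $k$ gives (4). Finally, $\delta_k=0$ almost everywhere for the coupling $(\mathrm{id},p)_\#\mu_Z$, so $E_k(f)\le0$. ∎

**Proof of Theorem 3(a).** Let a kernel $g$ on $W$ represent a gradient, and let $Z$ be a common expansion of $W$ and $X$. For every kernel $f$ on $Z$, Lemma 2 applied to $tf$ gives

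$$\langle f,g\rangle=D_fF\le\langle f,G\rangle .$$

Taking $f=g-G$ yields $\|g-G\|^2\le0$. Thus $[g]=[G]$. ∎

### A.2. Existence of the gradient

**Proof of Theorem 3(b).** Taking $Z=X$, define two continuous functions on the compact polytope $\mathscr C(\mu,\mu)$:

$$q_k(\pi):=\langle\omega_X,\delta_k\rangle_\pi,\qquad e_k(\pi):=\|\delta_k\|_\pi .$$

By (2) and (5) with $w=\omega_X$, we have $q_k\ge0$, with equality exactly at the optimal couplings of $X$ with $Y_k$. Condition 3 thus says that $e_k$ vanishes wherever $q_k$ does.

*1 ⇒ 2.* Pull the matrices back to a common expansion of $X$ and $W$, and apply (3).

*2 ⇒ 3.* By Lemma 2, the linear functional $f\mapsto D_fF-\langle f,G\rangle$ is nonpositive, so it is zero. Since all the error terms in (4) have the same sign, $E_k(tf)=o(t)$ for each $k$ and each matrix $f$.

Suppose $q_k(\pi)=0$. Equation (5) with $w=\omega_k$ reads $e_k(\pi)^2=2\langle\omega_k,\delta_k\rangle_\pi$. Therefore

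$$E_k(-t\omega_k)\le\langle\omega_X-t\omega_k,\delta_k\rangle_\pi=-\tfrac t2\,e_k(\pi)^2 .$$

Dividing by $t$ and letting $t\to0^+$ forces $e_k(\pi)=0$.

*3 ⇒ 4.* As $s\downarrow0$, the continuous functions $\max(e_k-q_k/s,\,0)$ decrease pointwise to zero, by condition 3. By Dini's theorem, their maxima $\rho_k(s)$ tend to zero.

Let $f$ be a kernel of norm $s>0$ on an expansion $p:Z\to X$. For $\pi\in\mathscr C(\mu_Z,\mu)$, put $\bar\pi=(p\times\mathrm{id})_\#\pi\in\mathscr C(\mu,\mu)$. Both $\omega_X$ and $\delta_k$ depend on points of $Z$ only through $p$, so Cauchy-Schwarz gives

$$\langle\omega_X+f,\delta_k\rangle_\pi\ge q_k(\bar\pi)-s\,e_k(\bar\pi)\ge-s\,\rho_k(s).$$

Hence $-s\rho_k(s)\le E_k(f)\le0$. As $\rho_k$ does not depend on $Z$ or $f$, condition 4 follows from (4).

*4 ⇒ 1.* Replacing $f$ by $tf$ shows that $G$ satisfies (3) with $W=X$. ∎

### A.3. The remaining statements

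**Proof of Corollary 4.** The inequality is Lemma 2 with $f=-tG$. The diagonal coupling gives $d(X,Z+f)\le\|f\|$ for every expansion $Z$. At a local minimizer, taking $t$ small therefore forces $G=0$. Lemma 2 then gives $0\le F(Z+f)-F(X)\le\|f\|^2$ for all sufficiently small $\|f\|$, which implies condition 4. ∎

**Proof of Remark 5.** A gradient in the sense of (3) is also one for the supremum convention. Conversely, let $g$ on $W$ be a gradient for the supremum convention. On every common expansion of $W$ and $X$ we have

$$\langle f,g\rangle\le D_fF\le\langle f,G\rangle .$$

As before, $f=g-G$ shows that $g=G$ there, so both inequalities are equalities. Every kernel on an expansion of $X$ pulls back to such a common expansion. Thus $G$ satisfies (3).

In the proof of Theorem 3, finiteness was used only for the compactness of $\mathscr C(\mu,\mu)$ and the continuity of $q_k$ and $e_k$. On a Polish space, $\mathscr C(\mu,\mu)$ is weakly compact by Prokhorov's theorem. The map $\pi\mapsto\langle u(x,x'),v(y,y')\rangle_\pi$ is weakly continuous when the kernels $u$ and $v$ are bounded and continuous. Such kernels are dense in $L^2$, so by Cauchy-Schwarz the map for general $u,v$ is a uniform limit of continuous maps. Both $q_k$ and $e_k^2$ are a constant plus a map of this form. ∎

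**Proof of Proposition 1.** Let $r$ round a real number to the nearest value of $\omega_X$, breaking ties downward. Almost everywhere, $\omega_Z$ is a value of $\omega_X$. Since $|f|<\epsilon$, it follows that $r(\omega_Z+f)=\omega_Z$.

Consequently $|\omega_Z+f-\omega_X|\ge|f|$ almost everywhere under any coupling of $Z$ with $X$, and so $d(X,Z+f)\ge\|f\|$. The diagonal coupling gives $d(Z+sf,Z+tf)\le(t-s)\|f\|$ for $0\le s\le t\le1$. Therefore

$$\|f\|\le d(Z,Z+sf)+d(Z+sf,Z+tf)+d(Z+tf,Z+f)\le\|f\|.$$

All three upper bounds are thus equalities, which is the geodesic property.

For injectivity, suppose that $[Z+f]=[W+g]$ with $Z,W\in[X]$ and $|f|,|g|<\epsilon$. On a common expansion of $Z+f$ and $W+g$ we have $\omega_Z+f=\omega_W+g$. Applying $r$ gives $\omega_Z=\omega_W$ there, and hence $f=g$. With weight function $\omega_Z$, the same space is a common expansion of $Z$ and $W$, so $[f]=[g]$. ∎
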